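# A Short Convergence Proof for Asynchronous Iterations of Contracting Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Baudet's theorem that asynchronous iterations of a contracting operator converge without any bound on the delays. The whole iteration is obtained as the fixed point of a map on the space of convergent sequences. One use of Banach's contraction principle then shows both that the iteration converges and that the operator has a fixed point. No weighted norm, preliminary bound on the iterates or division of time into stages is needed.

The theorem is proved for invariant closed product domains, and then for any closed domain containing the vectors at which the operator is evaluated. The original proof tacitly takes these vectors to be in the domain, and an example shows that the statement fails without such a condition. The result on iterations with memory and the bound on the rate of convergence follow under the same condition.

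## 1 - Introduction

Let $F$ be an operator on $\mathbb{R}^n$, and suppose that the equation

$$x = F(x) \tag{1.1}$$

is to be solved by processes which update the components of $x$ in an arbitrary order, from values which may be out of date. We look for as simple a proof as possible that such a computation converges.

In [6], Chazan and Miranker treated linear operators with bounded delays, and in [14] Miellou treated non-linear contracting operators. In [2, theorem 1], Baudet removed the bound on the delays. His theorem asserts that, if $F$ is contracting on a closed set $D$ with $F(D) \subset D$, then every asynchronous iteration started in $D$ converges to the fixed point of $F$ in $D$. His proof takes for granted that $F$ is only evaluated at points of $D$. This is automatic when $D$ is a Cartesian product, as is assumed in later accounts [4], [9]. For other sets it has to be made a hypothesis (see section 3.2).

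In [7], El Tarazi proved convergence for contractions in a weighted maximum norm. In [3], Bertsekas gave an abstract form of the argument, based on nested sets, which has become the standard proof (see [4, chapter 6] and [9]). In [8], Feyzmahdavian and Johansson work instead with scalar inequalities with delays. All these approaches start from the fixed point and follow the error of the iterates through time.

The proof below never considers this error. We let the processes read from an arbitrary sequence $y$, and we call $Ty$ the sequence which they write. The map $T$ preserves convergence and inherits the contracting property of $F$, so it fixes a convergent sequence. But a sequence which the processes both read and write is the asynchronous iteration itself.

Applying the contraction principle to whole trajectories is an old idea. It was used by Irwin for the stable manifold theorem [11], and it underlies Burton's approach to the stability of delay equations [5]. The work closest to ours in method is that of Islam and Yankson [12] and of Raffoul [15] on difference equations with delays. We have not found the idea applied to Baudet's theorem, and that application is the contribution of this paper. (In [10], Gurney applies an ultrametric contraction principle to asynchronous iterations, but on the state space, and convergence still comes from nested sets.)

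Sections 2 and 3 contain the definitions and the standard facts we use. The theorem is proved in section 4, where the proof is also compared with earlier ones. Sections 5 to 7, on which the proof does not depend, deal with memory, the rate of convergence and two extensions.

## 2 - Asynchronous iterations

The components of a vector $x$ and of $F(x)$ are written $x_i$ and $f_i(x)$, and the terms of a sequence of vectors are written $x(0), x(1), \ldots$. The vector $|x|$ has components $|x_i|$. Inequalities, maxima and suprema of vectors are taken componentwise. We set $\|x\| = \max_i |x_i|$ and use the induced norm for matrices. The following definition is that of [2].

**Definition 1:**

For $j = 1, 2, \ldots$, let $J_j$ be a non-empty subset of $\{1, \ldots, n\}$ and let $s_1(j), \ldots, s_n(j)$ be non-negative integers such that, for every $i$:

(a) $s_i(j) \le j-1$ for all $j$,

(b) $s_i(j) \to \infty$ as $j \to \infty$,

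(c) $i \in J_j$ for infinitely many $j$.

For any sequence of vectors $y$, the *vector read from $y$ at step $j$* is

$$y[j] = \big(y_1(s_1(j)), \ldots, y_n(s_n(j))\big).$$

The *asynchronous iteration* of $F : \mathbb{R}^n \to \mathbb{R}^n$ starting with $x(0)$ is the sequence $x$ given by

$$x_i(j) = \begin{cases} x_i(j-1) & \text{if } i \notin J_j, \\ f_i(x[j]) & \text{if } i \in J_j. \end{cases} \tag{2.1}$$

By (a), exactly one sequence with first term $x(0)$ satisfies (2.1). ∎

## 3 - Contracting operators

### 3.1 - Definition and standard facts

**Definition 2:**

The operator $F$ is *contracting* on a set $D \subset \mathbb{R}^n$ if, for some non-negative matrix $A$ with spectral radius $\rho(A) < 1$,

$$|F(z) - F(z')| \le A|z - z'| \quad \text{for all } z, z' \in D. \tag{3.1}$$

∎

We use three textbook facts.

1. If $\rho(A) < 1$, then $A^p \to 0$ as $p \to \infty$ [16, p. 13].

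2. If $D$ is closed, the convergent sequences of points of $D$ form a complete metric space for the distance $\sup_j \|y(j) - y'(j)\|$. (A uniform limit of Cauchy sequences is a Cauchy sequence.)

3. *The contraction principle* [1]: a map $T$ of a non-empty complete metric space into itself has a fixed point if some power $T^p$ has a Lipschitz constant less than 1. (Banach's theorem gives $T^p$ a unique fixed point $y$. Since $T^p$ also fixes $Ty$, we have $Ty = y$.)

### 3.2 - The role of the domain

The vector $x[j]$ combines values computed at different steps, so the inclusion $F(D) \subset D$ does not by itself keep it in $D$. For example, let

$$D = \{ z \in \mathbb{R}^2 \mid z_1 = z_2 \}, \qquad F(z) = \big(0,\; 2(z_2 - z_1)\big).$$

The set $D$ is closed and $F$ vanishes on it, so $F(D) \subset D$ and (3.1) holds with $A = 0$. Start with $x(0) = (1,1)$, take $s_i(j) = j-1$, and update the first component at odd steps and the second at even steps. Then $x(1) = (0,1)$ and $x(2k) = (0, 2^k)$ for $k \ge 1$, so the iteration diverges.

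Theorem 1 of [2] is therefore false if read literally. Its proof applies (3.1) to the vectors $x[j]$, and it has to be understood as a statement about iterations for which these vectors lie in $D$.

## 4 - Convergence theorem

### 4.1 - Product domains

We begin with the usual setting, which includes $D = \mathbb{R}^n$.

**Theorem 1:**

Let $F$ be contracting on a closed set $D = D_1 \times \cdots \times D_n$ with $F(D) \subset D$. Then $F$ has exactly one fixed point in $D$, and every asynchronous iteration of $F$ starting in $D$ converges to it.

**Proof:**

Let $x$ be such an iteration, and let $C$ be the complete space of convergent sequences in $D$. For $y \in C$, define $w = Ty$ by $w(0) = x(0)$ and

$$w_i(j) = \begin{cases} w_i(j-1) & \text{if } i \notin J_j, \\ f_i(y[j]) & \text{if } i \in J_j. \end{cases} \tag{4.1}$$

Thus $w_i(j) = f_i(y[k])$, where $k = k_i(j)$ is the last step $k \le j$ with $i \in J_k$, and $w_i(j) = x_i(0)$ if there is no such step.

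Since $D$ is a product and $F(D) \subset D$, all $y[k]$ and $w(j)$ lie in $D$. We have $k_i(j) \to \infty$ by (c), and $y[k] \to \lim y$ by (b). As $F$ is continuous on $D$, it follows that $Ty \in C$ and

$$\lim Ty = F(\lim y). \tag{4.2}$$

If $y, y' \in C$, any bound $u$ on all the vectors $|y(j) - y'(j)|$ also bounds $|y[k] - y'[k]|$. Hence, by (3.1),

$$|y(j) - y'(j)| \le u \ \text{ for all } j \quad \Longrightarrow \quad |(Ty)(j) - (Ty')(j)| \le Au \ \text{ for all } j. \tag{4.3}$$

So $T^p$ has Lipschitz constant at most $\|A^p\|$, which is less than 1 for large $p$, and $T$ has a fixed point in $C$.

This fixed point starts with $x(0)$ and satisfies (2.1), so it is $x$. Therefore $x$ converges, and by (4.2) its limit $\xi \in D$ satisfies $\xi = F(\xi)$. If $\eta \in D$ is also fixed by $F$, then $|\xi - \eta| \le A^p|\xi - \eta|$ for all $p$, so $\eta = \xi$. ∎

### 4.2 - Arbitrary closed domains

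The general statement reduces to the case $D = \mathbb{R}^n$ by McShane's extension formula [13], which we verify in the proof. The assumption $F(D) \subset D$ is then no longer needed.

**Theorem 2:**

Let $F$ be contracting on a closed set $D$, and let $x$ be an asynchronous iteration of $F$ with $x[j] \in D$ for all $j \ge 1$. Then $F$ has exactly one fixed point in $D$, and $x$ converges to it.

**Proof:**

Define an operator $G$ on $\mathbb{R}^n$ by

$$g_i(z) = \inf_{d \in D} \big\{ f_i(d) + (A|z - d|)_i \big\}. \tag{4.4}$$

For $z \in D$ the infimum is attained at $d = z$, by (3.1), so $G = F$ on $D$. Replacing $z$ by $z'$ changes the expression in braces by at most $(A|z - z'|)_i$, so $G$ is finite and satisfies (3.1) on all of $\mathbb{R}^n$.

Since $x[j] \in D$, the sequence $x$ is also an asynchronous iteration of $G$. By theorem 1, it converges to the only fixed point $\xi$ of $G$. By (b), $\xi = \lim x[j]$, so $\xi$ lies in $D$, where $F$ and $G$ agree. ∎

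### 4.3 - Comparison with earlier proofs

The proof in [2] has four parts:

(i) the contraction principle provides the fixed point $\xi$;

(ii) Perron's theorem, applied to a perturbation of $A$, provides a positive vector $v$ and a scalar $\omega < 1$ with $Av \le \omega v$;

(iii) an induction on $j$ confines the iterates to a box $|x(j) - \xi| \le \alpha v$;

(iv) a second induction constructs times $j_p$ after which $|x(j) - \xi| \le \alpha\omega^p v$.

The method of nested sets [3], [4], [9] moves (iii) and (iv) into the proof of a general theorem, and uses (i) and (ii) to build the sets. To apply a scalar result such as [8, lemma 3.2], one needs (i) and (ii) to reach the scalar inequality, and then the proof of that result.

The shortest variant of this argument known to us, which we regard as folklore, takes $v = \sum_{p \ge 0} A^p (1, \ldots, 1)^{\mathsf T}$ in (ii). It replaces (iv) by the inequality $\ell \le A\ell$ for $\ell = \limsup |x(j) - \xi|$. It still has four parts, since (ii) and (iii) are needed to show that $\ell$ is finite.

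The proof of theorem 1 consists of part (i) alone, carried out in $C$ instead of $D$. The change of space costs the completeness of $C$ and two direct checks: (4.2) is a composition of limits, and (4.3) is the hypothesis (3.1) applied term by term. There is no auxiliary vector to construct and no estimate to carry along the iteration.

## 5 - Asynchronous iterations with memory

In [2, section 5], the operator $F$ maps $[\mathbb{R}^n]^m$ into $\mathbb{R}^n$, and $x(0), \ldots, x(m-1)$ are given. There are $m$ families of indices $s_i^r(j)$, $r = 1, \ldots, m$, each satisfying (a) and (b), and we write $y[j,r]$ for the vector with components $y_i(s_i^r(j))$. An *asynchronous iteration with memory* is defined for $j \ge m$ by (2.1), with $f_i(x[j,1], \ldots, x[j,m])$ in place of $f_i(x[j])$. Condition (c) is unchanged.

The operator is *$m$-contracting* on $D$ if, for some non-negative $A$ with $\rho(A) < 1$ and for all arguments in $D$,

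$$|F(z^1, \ldots, z^m) - F(d^1, \ldots, d^m)| \le A \max_r |z^r - d^r|. \tag{5.1}$$

**Theorem 3:**

Let $F$ be $m$-contracting on a closed set $D$, and let $x$ be an asynchronous iteration with memory for which all $x[j,r]$ lie in $D$. Then exactly one $\xi \in D$ satisfies $\xi = F(\xi, \ldots, \xi)$, and $x$ converges to it.

**Proof:**

Suppose first that $D = \mathbb{R}^n$. For $y \in C$, define $w = Ty$ by $w(j) = x(j)$ for $j < m$, and for $j \ge m$ by (4.1) with $f_i(y[j,1], \ldots, y[j,m])$ in place of $f_i(y[j])$. If $y$ tends to $\eta$, so do all $m$ arguments, and $Ty$ tends to $F(\eta, \ldots, \eta)$. Implication (4.3) follows from (5.1). As in theorem 1, $T$ has a fixed point in $C$, this fixed point is $x$, and its limit satisfies $\xi = F(\xi, \ldots, \xi)$. Two solutions of this equation satisfy $|\xi - \eta| \le A|\xi - \eta|$, and so coincide.

For general $D$, repeat the proof of theorem 2 with

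$$g_i(z^1, \ldots, z^m) = \inf_{d^1, \ldots, d^m \in D} \big\{ f_i(d^1, \ldots, d^m) + (A \max_r |z^r - d^r|)_i \big\}. \qquad ∎$$

The condition on the vectors $x[j,r]$ is automatic if $D$ is a product containing the starting vectors and $F(D^m) \subset D$, since every value given to the $i$-th component then lies in $D_i$.

## 6 - On the rate of convergence

The bounds of [2, section 6] are drawn from the times $j_p$ of the original proof. These times play no part in section 4, but the corresponding estimate can still be obtained from $T$.

Let $j_0 = 0$. Given $j_p$, choose $j_{p+1}$ so that, for all $j \ge j_{p+1}$ and all $i$ and $l$, the step $k_i(j)$ exists and $s_l(k_i(j)) \ge j_p$. This is possible by (b) and (c), and the times constructed in [2] are one such choice.

**Corollary:**

Under the assumptions of theorem 1 or of theorem 2,

$$|x(j) - \xi| \le A^p (I - A)^{-1} |x(0) - \xi| \quad \text{for } j \ge j_p. \tag{6.1}$$

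**Proof:**

By (4.4), it is enough to consider the setting of theorem 1. Let $y$ be the constant sequence $\xi$, and let $u = \sup_j |x(j) - \xi|$, which is finite because $x$ converges. By induction on $p$, we have $(T^p y)(j) = \xi$ for $j \ge j_p$. Since $T^p x = x$, (4.3) gives $|x(j) - \xi| \le A^p u$ for these $j$.

Each $x_i(j)$ is either $x_i(0)$ or some $f_i(x[k])$, so $u \le |x(0) - \xi| + Au$. As $(I-A)^{-1} = \sum_{p \ge 0} A^p$ is non-negative, we obtain $u \le (I-A)^{-1}|x(0) - \xi|$. ∎

For every $\omega > \rho(A)$ we have $\|A^p\| = O(\omega^p)$. Hence there is a constant $\alpha$ with $\|x(j) - \xi\| \le \alpha\omega^p$ for all $p$ and all $j \ge j_p$. This is the estimate on which theorem 3 of [2] rests.

## 7 - Extensions of the results

The proof of theorem 1 is unchanged if the $i$-th component ranges over a Banach space and $|x|$ denotes the vector of the norms of the components, as suggested in [2, section 9].

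The original proof uses (3.1) only to obtain $\xi$ and the inequalities

$$|F(x[j]) - \xi| \le A\,|x[j] - \xi|, \quad j = 1, 2, \ldots. \tag{7.1}$$

Convergence under (7.1) alone, with $A$ non-negative and $\rho(A) < 1$, also follows from theorem 1, through a comparison noted in [2, section 6]. Let $e$ be the asynchronous iteration of $z \mapsto Az$ starting with $|x(0) - \xi|$, with the same $J_j$ and $s_i(j)$. If $|x(k) - \xi| \le e(k)$ for all $k < j$, then $|F(x[j]) - \xi| \le A\,e[j]$, and so $|x(j) - \xi| \le e(j)$. This bound therefore holds for all $j$, and $e(j) \to 0$ by theorem 1. The comparison is also valid for components in Banach spaces.

## 8 - Concluding remarks

As long as the vectors read stay in the closed set where the operator is contracting, the convergence of an asynchronous iteration is an instance of the contraction principle. Each hypothesis has a single role. Conditions (b) and (c) make $T$ preserve convergence, the contracting property of $F$ gives $T$ a fixed point, and condition (a) identifies this fixed point with the iteration.

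The proof also explains why the delays need not be bounded: reading old values cannot increase the uniform distance between two sequences, however old the values are.
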